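# Quasi feedback forms in nearly linear time for differential-algebraic systems of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact computation of quasi feedback forms for sparse linear differential-algebraic control systems. Let $N$ be the total number of equations, states and inputs, and suppose that a tree decomposition of width $w$ of the sparsity graph is given. Over any sufficiently large field, a Monte Carlo algorithm finds transformations to the quasi proportional feedback form and to the quasi proportional and derivative feedback form with $\tilde O(Nw^{\omega-1})$ field operations, where $\omega$ is a matrix multiplication exponent. The transformations are returned as linear circuits of size $\tilde O(Nw)$. No assumption on regularity, index or genericity is needed. The cost is nearly linear for bounded treewidth and subquadratic for planar systems. We also show that the transformation matrices can be forced to be dense at width three. At width two, finding the indices of the *canonical* feedback form is at least as hard as finding the rank of a dense matrix with $\Theta(N)$ entries.

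*Keywords:* differential-algebraic systems, feedback forms, Wong sequences, Kalman decomposition, treewidth, displacement rank.

## 1. Introduction

This paper concerns control systems

$$E\dot x(t)=Ax(t)+Bu(t),\qquad E,A\in\mathbb K^{\ell\times n},\quad B\in\mathbb K^{\ell\times m},$$

with large sparse coefficients. We write $[E,A,B]\in\Sigma_{\ell,n,m}$ and $N=\ell+n+m$. The main case is $\mathbb K=\mathbb R$, but the questions are algebraic and $\mathbb K$ may be any sufficiently large field.

Berger, Ilchmann and Trenn [3] showed that coordinate changes and state feedback bring every such system to a *quasi P-feedback form* (QPFF). This block triangular form separates a completely controllable part, an uncontrollable ordinary differential equation, and a part whose only solution is zero. For $E=I$ it is a Kalman decomposition. Admitting derivative feedback leads to the *quasi PD-feedback form* (QPDFF). One of their reasons for preferring these forms to the canonical forms of [18] is ease of computation. They left open whether the approach can handle large sparse systems [3, Rem. 3.17].

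We answer this question in exact arithmetic for systems of small treewidth. Given a tree decomposition of width $w$, both quasi forms can be computed with high probability in $\tilde O(Nw^{\omega-1})$ field operations, with the transformations in factored form (Theorem 4.2 and Corollary 4.3). The result has two complements. Explicit transformation matrices may need $\Omega(N^2)$ entries (Proposition 5.1). A nearly linear algorithm for the canonical form, even at width two, would compute the rank of dense $d\times d$ matrices in $\tilde O(d^2)$ operations (Proposition 5.2).

Staircase algorithms [21, 2] solve such problems for dense pencils at cubic cost. For $E=I$, the Kalman decomposition can be found in $\tilde O(N^\omega)$ operations [16, 19]. If the nonzero entries are algebraically independent, sums of minimal indices are obtained by matching [13]. Small separators have been exploited for constant matrices [17, 1, 10] and for characteristic polynomials of trees [11], and fast products with structured Krylov matrices are studied in [9]. We know of no earlier subquadratic algorithm for the Wong limits of arbitrary pencils of bounded treewidth.

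We use nested dissection [17], Heymann's lemma [12], Keller-Gehrig's doubling [16] and the arithmetic of Toeplitz-like matrices, which is recalled in the Appendix. The new ingredient is the *core decomposition* of Section 2. It assigns most of a subsystem to its final block of the QPFF before the rest of the system has been inspected. Section 3 shows that the undecided remainder can always be written as a shift plus a term of low rank, with a rank bound that depends only on the number of connections to the rest. Section 4 contains the algorithm and Section 5 the two obstructions.

**Conventions.** We fix $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations; one may take $\omega<2.38$. The symbol $\tilde O$ hides polylogarithmic factors in the problem size. Random elements are drawn independently and uniformly from a finite set $\Omega\subseteq\mathbb K$. *With high probability* means that the failure probability is at most a fixed polynomial in the problem size divided by $|\Omega|$. A *linear circuit* is a straight-line program with steps $y=\alpha y'+\beta y''$, where $\alpha,\beta\in\mathbb K$. Its size is the number of steps.

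## 2. Wong limits and core decompositions

### 2.1 Subpencils

A pencil $\mathcal M=s\mathsf E-\mathsf A$ is a pair of linear maps from a *variable space* $X(\mathcal M)$ to an *equation space* $Z(\mathcal M)$. A *subpencil* is a pair of subspaces $(X',Z')$ with $\mathsf EX'+\mathsf AX'\subseteq Z'$. Quotients are formed in both spaces, and a *morphism* is a pair of linear maps commuting with $\mathsf E$ and $\mathsf A$. For a subspace $\Pi\subseteq Z(\mathcal M)$ we write $\mathcal M/\Pi$ for the quotient by $(0,\Pi)$.

**Definition 2.1 (Types).** A pencil has

- *type 1* if $\mathsf E$ and all $\lambda\mathsf E-\mathsf A$, $\lambda\in\overline{\mathbb K}$, are surjective;
- *type 2* if $\mathsf E$ is bijective;
- *type 3* if all $\lambda\mathsf E-\mathsf A$, $\lambda\in\overline{\mathbb K}$, are injective.

If a subpencil and the corresponding quotient have the same type, then so does the whole pencil. Type 1 passes to quotients and type 3 to subpencils. A nonzero pencil of type 1 has more variables than equations, since otherwise it would have an eigenvalue.

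The Kronecker canonical form gives $\mathcal M=\mathcal M_1\oplus\mathcal M_2\oplus\mathcal M_3$ with $\mathcal M_i$ of type $i$. Here $\mathcal M_1$ collects the underdetermined blocks, and $\mathcal M_3$ the nilpotent and overdetermined ones. Put

$$\mathcal R(\mathcal M)=\mathcal M_1,\qquad \mathcal V(\mathcal M)=\mathcal M_1\oplus\mathcal M_2 .$$

Their variable spaces are $\mathcal V^*\cap\mathcal W^*$ and $\mathcal V^*$, where $\mathcal V^*,\mathcal W^*$ are the Wong limits [4].

**Lemma 2.2.** $\mathcal R(\mathcal M)$ is the largest subpencil of type 1, and $\mathcal V(\mathcal M)$ is the largest subpencil on which $\mathsf E$ is surjective. Morphisms map $\mathcal R$ into $\mathcal R$ and $\mathcal V$ into $\mathcal V$. Moreover, for every subpencil $\mathcal M'$:

(a) if some $\lambda\mathsf E-\mathsf A$ is injective on $\mathcal M/\mathcal M'$, then $\mathcal R(\mathcal M)\subseteq\mathcal M'$;

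(b) if $\mathcal M/\mathcal M'$ has type 3, then $\mathcal V(\mathcal M)\subseteq\mathcal M'$.

*Proof.* A pencil of type 1 on which some $\lambda\mathsf E-\mathsf A$ is injective is zero. A pencil of type 3 with surjective $\mathsf E$ is square and has no eigenvalue, so it is zero too. Applied to images in $\mathcal M/\mathcal M'$, this proves (a) for every subpencil of type 1, and (b) for every subpencil with surjective $\mathsf E$. The choices $\mathcal M'=\mathcal M_1$ and $\mathcal M'=\mathcal M_1\oplus\mathcal M_2$ give maximality. The claim on morphisms follows because both properties pass to images. ∎

### 2.2 Wong limits as invariant subspaces

We call $\mathcal M$ *admissible* if $0$ is not an eigenvalue of $\mathcal M_2$. Equivalently, $\mathsf A$ is injective on $\mathcal M/\mathcal R(\mathcal M)$. Equivalently again, $\mathsf A$ is surjective on $\mathcal V(\mathcal M)$.

Write $\langle\Phi\mid\mathcal N\rangle$ for the smallest $\Phi$-invariant subspace containing $\mathcal N$.

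**Lemma 2.3.** Let $\mathcal M$ be admissible, let $\mathsf AG\mathsf A=\mathsf A$, and put $\Phi=G\mathsf E$. Let $\mathcal O$ be the largest $\Phi$-invariant subspace of $\mathsf E^{-1}(\operatorname{im}\mathsf A)$. Then, for $j\ge\dim X(\mathcal M)$,

$$X(\mathcal R(\mathcal M))=\langle\Phi\mid\ker\mathsf A\rangle\subseteq\mathcal O,\qquad X(\mathcal V(\mathcal M))=X(\mathcal R(\mathcal M))+\Phi^j\mathcal O .$$

Furthermore, $\mathsf Ex=\mathsf A\Phi x$ for all $x\in\mathcal O$.

*Proof.* The identity $\mathsf AG\mathsf A=\mathsf A$ gives the last claim, and also

$$\mathsf Ex=\mathsf Ay\quad\Longrightarrow\quad \Phi x\in y+\ker\mathsf A. \tag{2.1}$$

Let $X_1=X(\mathcal M_1)$. Admissibility gives $\ker\mathsf A\subseteq X_1$, and $\mathsf EX_1=\mathsf AX_1$. Hence $X_1$ is $\Phi$-invariant. Each underdetermined block has a basis with $\mathsf Ax_1=0$ and $\mathsf Ax_{i+1}=\mathsf Ex_i$. So (2.1) yields $X_1=\langle\Phi\mid\ker\mathsf A\rangle$.

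Let $\mathcal O'$ be the sum of $X_1$ and the variable spaces of the regular blocks, including the nilpotent ones. On the regular blocks $\mathsf A$ is invertible. Thus $\mathsf E\mathcal O'\subseteq\mathsf A\mathcal O'$, and (2.1) gives $\mathcal O'\subseteq\mathcal O$.

Conversely, the projection $Y$ of $\mathcal O$ to the overdetermined blocks satisfies $\mathsf EY\subseteq\mathsf AY$. If $Y\ne0$, an eigenvector of $\mathsf A^{-1}\mathsf E|_Y$ contradicts the injectivity of all $\mathsf E-\mu\mathsf A$ on these blocks. Hence $\mathcal O=\mathcal O'$.

On $\mathcal O/X_1$, the map $\Phi$ acts as $\mathsf A^{-1}\mathsf E$. This is invertible on $\mathcal M_2$ and nilpotent on the remaining blocks, which proves the second formula. ∎

The next result is a relative version of Heymann's lemma [12].

**Lemma 2.4 (One chain suffices).** Let $\Phi\in\mathbb K^{q\times q}$, $\mathcal N=\operatorname{im}H$ and $\mathcal K=\langle\Phi\mid\mathcal N\rangle$. Suppose $Y\subseteq\mathcal K$ is a subspace with $\Phi Y\subseteq Y+\mathcal N$, and put $c=\dim\mathcal K/Y$. For a random vector $\rho$ and a random matrix $R$, the vectors

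$$x_j=(\Phi+HR)^{j-1}H\rho,\qquad j=1,\dots,c,$$

form a basis of $\mathcal K$ modulo $Y$ with high probability.

*Proof.* Choose $x_1\in\mathcal N$ and $x_{j+1}\in\Phi x_j+\mathcal N$, independent modulo $Y$, for as long as possible. When this stops, $Y+\operatorname{span}\{x_j\}$ contains $\mathcal N$ and is $\Phi$-invariant. So it equals $\mathcal K$.

Since the chosen vectors are independent, they arise from some $\rho$ and $R$. The determinant expressing the basis property is therefore a nonzero polynomial in $(\rho,R)$. Its degree is at most $q^2$, and the Schwartz–Zippel lemma applies. ∎

### 2.3 Core decompositions

In the following definition, $\Pi$ stands for the directions in which the rest of a larger system may act on $\mathcal M$.

**Definition 2.5 (Core decomposition).** Let $\Pi\subseteq Z(\mathcal M)$ be a subspace. Take bases of $X(\mathcal M)$ and $Z(\mathcal M)$, each divided into four groups $\mathsf L,\mathsf C,\mathsf J,\mathsf Q$, and write $\langle\cdots\rangle$ for the pair of spans of the listed groups. These bases are a *core decomposition* of $(\mathcal M,\Pi)$ if:

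(D1) $0\subseteq\langle\mathsf L\rangle\subseteq\langle\mathsf L,\mathsf C\rangle\subseteq\langle\mathsf L,\mathsf C,\mathsf J\rangle\subseteq\mathcal M$ is a chain of subpencils whose first, third and fourth quotients have types 1, 2 and 3;

(D2) $\Pi$ lies in the equation space of $\langle\mathsf L,\mathsf C\rangle$;

(D3) all vectors in $\mathsf J$ belong to $\mathcal V(\mathcal M)$.

The second quotient, written in the bases $\mathsf C$, is the *core*.

**Proposition 2.6 (Refinement).** Let $(\mathsf L,\mathsf C,\mathsf J,\mathsf Q)$ be a core decomposition of $(\mathcal M,\Pi)$. Let $\overline{\mathcal M}$ be its core and $\overline\Pi$ the image of $\Pi$ in the core.

(a) If $\mathcal M$ and $\mathcal M/\Pi$ are admissible, then so are $\overline{\mathcal M}$ and $\overline{\mathcal M}/\overline\Pi$.

(b) Let $(\mathsf L',\mathsf C',\mathsf J',\mathsf Q')$ be a core decomposition of $(\overline{\mathcal M},\overline\Pi)$, with its vectors read as linear combinations of $\mathsf C$. Then $(\mathsf L\cup\mathsf L',\mathsf C',\mathsf J\cup\mathsf J',\mathsf Q\cup\mathsf Q')$ is a core decomposition of $(\mathcal M,\Pi)$. Its core is that of the primed decomposition.

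*Proof.* (a) Lemma 2.2 gives $\langle\mathsf L\rangle\subseteq\mathcal R(\mathcal M)\subseteq\langle\mathsf L,\mathsf C\rangle$. Type 1 passes to quotients and extensions, so $\mathcal R(\overline{\mathcal M})=\mathcal R(\mathcal M)/\langle\mathsf L\rangle$. Thus $\overline{\mathcal M}/\mathcal R(\overline{\mathcal M})$ is a subpencil of $\mathcal M/\mathcal R(\mathcal M)$, where $\mathsf A$ is injective. The same argument applies to the image of the chain in $\mathcal M/\Pi$. Its first member still has type 1, and its last two quotients are unchanged by (D2).

(b) The subpencil $\langle\mathsf L,\mathsf L'\rangle$ has type 1, and (D2) is clear. On the preimage of $\mathcal V(\overline{\mathcal M})$ in $\langle\mathsf L,\mathsf C\rangle$, the map $\mathsf E$ is surjective. Hence $\mathsf J'$ lies in $\mathcal V(\mathcal M)$, which gives (D3).

We next show that $\mathcal D=\langle\mathsf L,\mathsf L',\mathsf C',\mathsf J',\mathsf J\rangle$ is a subpencil. By Lemma 2.2(b) and (D3), as pairs of spaces,

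$$\mathcal V(\mathcal M)=\mathcal V_0\oplus\langle\mathsf J\rangle,\qquad \mathcal V_0=\mathcal V(\mathcal M)\cap\langle\mathsf L,\mathsf C\rangle .$$

Let $z\in Z(\mathcal V_0)$ and write $z=\mathsf Ex$ with $x\in X(\mathcal V(\mathcal M))$. Since $\mathsf E$ is injective on the third quotient, $x\in X(\mathcal V_0)$. So $\mathsf E$ is surjective on $\mathcal V_0$, and the image of $\mathcal V_0$ in the core lies in $\mathcal V(\overline{\mathcal M})\subseteq\langle\mathsf L',\mathsf C',\mathsf J'\rangle$.

It follows that $\mathcal V(\mathcal M)\subseteq\mathcal D$. In particular, $\mathsf E$ and $\mathsf A$ map the variables in $\mathsf J$ into $Z(\mathcal D)$. For the other variables of $\mathcal D$ this is already known.

Finally, the new third quotient is block triangular, with the two old third quotients on its diagonal. The same holds for the fourth. They therefore have types 2 and 3. ∎

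## 3. Shift pencils

Let $I_{a,b}=(\delta_{ij})$ and $\Lambda_{a,b}=(\delta_{i,j+1})$ be the rectangular identity and lower shift. We omit the sizes when they are clear. Matrices of low rank are always stored as products of two thin factors. A matrix $Y$ is *$\alpha$-generated* if $Y-\Lambda Y\Lambda^\top$ is stored in this way with inner dimension at most $\alpha$.

**Definition 3.1 (Shift pencil).** An $a\times b$ matrix pencil is a *$k$-shift pencil* if $|a-b|\le k$ and, for given orderings of its rows and columns,

$$\operatorname{rk}(\mathsf A-I_{a,b})\le k,\qquad \operatorname{rk}(\mathsf E-\Lambda_{a,b})\le k .$$

Each of the following operations produces an $O(k)$-shift pencil from $k$-shift pencils:

- forming the direct sum of two of them;
- multiplying by a matrix $I+(\text{rank }O(k))$ on either side;
- appending or deleting $O(k)$ rows or columns.

Indeed, up to a term of rank $O(k)$, the result consists of $O(k)$ square pieces $s\Lambda-I$ and $O(k)$ further rows and columns. Place the pieces consecutively and the other rows and columns last.

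### 3.1 Wong limits of shift pencils

**Proposition 3.2.** Let $\mathcal M$ be an admissible $k$-shift pencil with at most $\nu$ rows and columns, where $1\le k\le\nu$. With $\tilde O(k^{\omega-1}\nu)$ operations one finds, with high probability:

(a) $O(k)$-generated matrices whose columns span $X(\mathcal R(\mathcal M))$ and $X(\mathcal V(\mathcal M))$;

(b) an $O(k)$-generated matrix $[x_1,\dots,x_\nu]$ of iterates as in Lemma 2.4, where $\mathcal N=\ker\mathsf A$ and $\Phi$ is as in Lemma 2.3.

*Proof. Step 1: We compute $\Phi$.* Since $\mathsf A=I+(\text{rank }k)$, its kernel lies in an explicitly known space of dimension $O(k)$. The same holds for its left kernel. Thin elimination gives basis matrices $H$ and $W$ with $\mathsf AH=0$ and $W\mathsf A=0$, and matrices with $H^-H=I$ and $WW^-=I$.

The matrix

$$\begin{bmatrix}\mathsf A&W^-\\ H^-&0\end{bmatrix}$$

is square, invertible and of the form $I+(\text{rank }O(k))$. We invert it by Woodbury's formula. The upper left block $G$ of the inverse satisfies $\mathsf AG\mathsf A=\mathsf A$, and $\Phi=G\mathsf E$ has the form $\Lambda+(\text{rank }O(k))$. This step costs $O(k^{\omega-1}\nu)$.

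*Step 2: We compute powers and iterates.* Let $\Psi=\Lambda+\Xi$ be square with $\operatorname{rk}\Xi=O(k)$, and put $K_j=[v,\Psi v,\dots,\Psi^{j-1}v]$. Then

$$\Psi^j-\Lambda\Psi^j\Lambda^\top=\Psi^j(I-\Lambda\Lambda^\top)+(\Xi\Psi^j-\Psi^j\Xi)\Lambda^\top,$$

$$K_j-\Lambda K_j\Lambda^\top=ve_1^\top+\Xi K_j\Lambda^\top .$$

Both right-hand sides have rank $O(k)$, uniformly in $j$. We use $\Psi^{2j}=\Psi^j\Psi^j$ and $K_{2j}=[K_j,\Psi^jK_j]$, and compress the generators after each doubling. By Lemma A.1, the required $O(\log\nu)$ doublings stay within the claimed cost. The choice $\Psi=\Phi+HR$ gives (b).

*Step 3: We obtain the limits.* By Lemmas 2.3 and 2.4 with $Y=0$, the iterates span $X(\mathcal R(\mathcal M))$.

The annihilator of $\mathcal O$ is $\langle\Phi^\top\mid\operatorname{im}(W\mathsf E)^\top\rangle$. Let $P$ reverse the order of the coordinates. Then $P\Phi^\top P=\Lambda+(\text{rank }O(k))$, so Step 2 gives an $O(k)$-generated square matrix $K$ spanning $P\mathcal O^\perp$. Hence $\mathcal O=\ker(PK^\top P)$. Lemma A.1 gives a spanning matrix of this kernel, and Lemma 2.3 then gives one of $X(\mathcal V(\mathcal M))$. ∎

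### 3.2 Reduction of the core

In the next theorem, the bound for the new core does not depend on $k$. This is what keeps the ranks from doubling at every level of a recursion.

**Theorem 3.3 (Core reduction).** Let $1\le p\le k\le\nu$. Let $\mathcal M$ be a $k$-shift pencil with at most $\nu$ rows and columns, and let $\Pi\subseteq Z(\mathcal M)$ be given by at most $p$ spanning vectors. Suppose that $\mathcal M$ and $\mathcal M/\Pi$ are admissible.

With $\tilde O(k^{\omega-1}\nu)$ operations one finds, with high probability, a core decomposition of $(\mathcal M,\Pi)$ such that:

(i) the two basis matrices and their inverses are $O(k)$-generated;

(ii) the core is a $(2p+1)$-shift pencil with at least as many rows as columns;

(iii) the core is empty if $\Pi=0$.

*Proof.* We represent a quotient by $O(k)$ equation vectors by multiplying $\mathsf E$ and $\mathsf A$ with a projector whose kernel is their span. The result is an $O(k)$-shift pencil with the same ordering of variables. It is equivalent to the quotient together with some zero rows, which affect neither admissibility nor the Wong limits.

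*Step 1: We enlarge $\Pi$.* Let $\mathcal D\subseteq\mathcal M$ be the preimage of $\mathcal V(\mathcal M/\Pi)$. Then $\mathcal V(\mathcal M)\subseteq\mathcal D$, the quotient $\mathcal M/\mathcal D$ has type 3, and

$$Z(\mathcal D)=\mathsf EX(\mathcal D)+\Pi. \tag{3.1}$$

Put $r=\dim\Pi$ and $\widehat{\mathcal D}=\mathcal D/\mathcal V(\mathcal M)$. This pencil has type 3. By (3.1), its number of equations exceeds its number of variables by at most $r$. So the cokernel of $\lambda\mathsf E-\mathsf A$ on $\widehat{\mathcal D}$ has dimension at most $r$ for every $\lambda\in\overline{\mathbb K}$.

After dividing $\widehat{\mathcal D}$ by the image of $\Pi$, the map $\mathsf E$ is surjective. Hence $\lambda\mathsf E-\mathsf A$ is then surjective for all but at most $\nu$ values of $\lambda$. At each exceptional value, the cokernel has dimension at most $r$ and is spanned by the image of $\mathsf EX(\mathcal D)$.

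Take $r$ random vectors in $\mathsf EX(\mathcal D)$, using the spanning matrix from Proposition 3.2. With high probability they span all these cokernels. Let $\Pi^+$ be the sum of $\Pi$ and their span. Then $\dim\Pi^+\le2r$, and

$$\mathcal D\big/\big(\mathcal V(\mathcal M)+(0,\Pi^+)\big)\quad\text{has type 1.} \tag{3.2}$$

*Step 2: We construct the chain of subpencils.* The map $\mathsf E$ is surjective on $\mathcal D/\Pi^+$, and $\mathcal M/\mathcal D$ has type 3. Hence $\mathcal V(\mathcal M/\Pi^+)=\mathcal D/\Pi^+$. The map $\mathsf A$ is surjective on $\mathcal D/\Pi$ and therefore on $\mathcal D/\Pi^+$. So $\mathcal M/\Pi^+$ is admissible.

Let $\mathcal C$ be the preimage of $\mathcal R(\mathcal M/\Pi^+)$. The chain

$$0\subseteq\mathcal R(\mathcal M)\subseteq\mathcal C\subseteq\mathcal D\subseteq\mathcal M \tag{3.3}$$

has the properties required in (D1) and (D2). If $\Pi=0$, then $\Pi^+=0$ and $\mathcal C=\mathcal R(\mathcal M)$, which gives (iii).

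We claim that

$$\mathcal D=\mathcal C+\mathcal V(\mathcal M). \tag{3.4}$$

On the image of $\mathcal V(\mathcal M)$ in $\mathcal D/\mathcal C$, the map $\mathsf E$ is both surjective and injective. So $\mathcal D/(\mathcal C+\mathcal V(\mathcal M))$ has type 2. By (3.2) it also has type 1. Thus it is zero.

*Step 3: We choose the bases of the core.* Apply Proposition 3.2(b) to $\mathcal M/\Pi^+$. In Lemma 2.4 we then have $\mathcal K=X(\mathcal C)$ and $\mathcal N=\mathsf A^{-1}\Pi^+$. The space $Y=X(\mathcal R(\mathcal M))$ satisfies $\mathsf EY=\mathsf AY$, so (2.1) gives $\Phi Y\subseteq Y+\mathcal N$.

With high probability we obtain a basis $x_1,\dots,x_c$ of $X(\mathcal C)$ modulo $Y$. By the last claim of Lemma 2.3,

$$\mathsf Ex_j-\mathsf Ax_{j+1}\in\Pi^+,\qquad j<c. \tag{3.5}$$

Since $\mathcal M$ is admissible, the vectors $\mathsf Ax_1,\dots,\mathsf Ax_c$ are independent modulo $Z(\mathcal R(\mathcal M))$. Also $Z(\mathcal C)=\mathsf AX(\mathcal C)+\Pi^+$. So at most $2p$ vectors from $\Pi^+$ complete them to a basis of the equation space of $\mathcal C/\mathcal R(\mathcal M)$.

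In these bases the core has matrices $\mathsf A_C=I$ and $\mathsf E_C$. By (3.5), all columns of $\mathsf E_C-\Lambda$ except the last lie in the image of $\Pi^+$. This proves (ii).

*Step 4: We complete the bases.* Let $Y_R$ and $Y_V$ be the spanning matrices of Proposition 3.2(a) for $\mathcal M$. Using Lemma A.2, choose the groups in the order $\mathsf L,\mathsf C,\mathsf J,\mathsf Q$ from the following sources.

| | $\mathsf L$ | $\mathsf C$ | $\mathsf J$ | $\mathsf Q$ |
|---|---|---|---|---|
| variables | $Y_R$ | $x_1,\dots,x_c$ | $Y_V$ | $I$ |
| equations | $\mathsf EY_R$ | $\mathsf Ax_1,\dots,\mathsf Ax_c$, then $\Pi^+$ | $\mathsf EY_V$ | $I$ |

By (3.4), these bases are adapted to (3.3) and satisfy (D3). Each is a concatenation of boundedly many $O(k)$-generated matrices. Lemma A.1 supplies all the dimensions and the two inverses.

It remains to factor $\mathsf E_C-\Lambda$. We know $2p+1$ vectors whose span contains its image. Take a basis of that span as the left factor. The right factor is the product of a left inverse of this basis with $\mathsf E_C-\Lambda$. This is a product of $O(k)$ row vectors with an $O(k)$-generated matrix, so it is within the claimed cost. ∎

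**Example 3.4.** The enlargement in Step 1 is needed. Let $\mathcal M$ have one variable $x$ and two independent equation vectors $z_1=\mathsf Ex$ and $z_2=\mathsf Ax$. Let $\Pi=\operatorname{span}(z_1-z_2)$. Then $\mathcal M/\Pi$ has type 2, whereas $\mathcal V(\mathcal M)=0$. If an input acting along $z_1-z_2$ is added later, $x$ becomes an uncontrollable mode. If nothing is added, $x$ belongs to the third block. With $\Pi^+=Z(\mathcal M)$, the variable stays in the core until this is decided.

## 4. Quasi feedback forms for sparse systems

### 4.1 Quasi P-feedback form (QPFF)

We restate [3, Defs. 3.8 and 4.9] in terms of types. Empty blocks are allowed.

**Definition 4.1.** A system is in *QPFF* if its matrices have the form

$$\begin{bmatrix}E_{11}&E_{12}&E_{13}\\0&E_{22}&E_{23}\\0&0&E_{33}\end{bmatrix},\quad
\begin{bmatrix}A_{11}&A_{12}&A_{13}\\0&A_{22}&A_{23}\\0&0&A_{33}\end{bmatrix},\quad
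\begin{bmatrix}B_{11}&0&B_{13}\\0&0&0\\0&0&B_{33}\end{bmatrix},$$

where $B_{11}$ is injective and the pencils $[sE_{11}-A_{11},-B_{11}]$, $sE_{22}-A_{22}$ and $[sE_{33}-A_{33},-B_{33}]$ have types 1, 2 and 3.

A system is in *QPDFF* if $B=\left[\begin{smallmatrix}0&0\\0&\hat B\end{smallmatrix}\right]$ with $\hat B$ invertible, the rows of $E$ and $A$ next to $\hat B$ vanish, and the other rows of $sE-A$ form a block upper triangular pencil with diagonal blocks of types 1, 2 and 3.

The *sparsity graph* of $[E,A,B]$ is the bipartite graph on the rows and columns of $[sE-A,-B]$, with one edge for each nonzero entry. A *tree decomposition of width at most $w$* is a tree of vertex sets (bags) of size at most $w+1$, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The graph then has at most $Nw$ edges.

**Theorem 4.2 (Fast QPFF).** Let $[E,A,B]\in\Sigma_{\ell,n,m}$ be given with a tree decomposition of its sparsity graph that has $O(N)$ bags and width at most $w$, where $1\le w\le N$.

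There is a randomized algorithm that uses $\tilde O(Nw^{\omega-1})$ operations and, with high probability, returns linear circuits of size $\tilde O(Nw)$ for matrices $S^{\pm1}$, $T^{\pm1}$, $V^{\pm1}$ and $F_P$ such that

$$[SET,\ S(AT+BF_P),\ SBV]$$

is in QPFF. It also returns the block sizes. Moreover, $B_{13}=0$, and the nonzero columns of $SBV$ are known, distinct unit vectors.

*Proof.* Put $\mathsf E=[E,0]$ and $\mathsf A=[A,B]$.

*Step 1: We build a separator tree.* Every vertex set $D$ contains at most $w+1$ vertices whose removal leaves two mutually nonadjacent sets, each of size at most $2|D|/3$ [8, Ch. 7]. Split recursively, using restrictions of the given decomposition. This takes $\tilde O(Nw)$ time and has depth less than $h=\lceil\log_{3/2}N\rceil+1$. Put $p=2(w+1)h$, and stop when a set has at most $p$ vertices.

Let $D_\tau$ be the set at node $\tau$, and put $\nu_\tau=|D_\tau|+p$. The sets on one level are disjoint, and inner nodes have more than $p$ vertices. Hence

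$$\sum_{\sigma\text{ in the subtree of }\tau}\nu_\sigma=O(h\nu_\tau). \tag{4.1}$$

Let $\mathcal P_\tau$ be the submatrix of $s\mathsf E-\mathsf A$ whose columns are those in $D_\tau$, and whose rows are those in $D_\tau$ or in a separator of a proper ancestor. It contains every nonzero entry of its columns. Let $U_\tau\subseteq X(\mathcal P_\tau)$ be the span of its input coordinates.

Let $\Pi_\tau\subseteq Z(\mathcal P_\tau)$ be spanned by the following at most $p$ vectors:

- the unit vectors of the rows in separators of proper ancestors;
- for each column in such a separator, the restrictions of its $\mathsf E$-part and its $\mathsf A$-part to the rows in $D_\tau$.

At the root, $\mathcal P_\tau$ is the whole pencil and $\Pi_\tau=0$.

The pencils $\mathcal P_\tau$ and $\mathcal P_\tau/\Pi_\tau$ have $O(Nh)$ finite eigenvalues in total. Replace $\mathsf A$ by $\mathsf A-\lambda_0\mathsf E$ for a random $\lambda_0$. With high probability, all these pencils become admissible. The replacement does not change the subpencils, their types, the spaces $\Pi_\tau$ or the matrix $B$.

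*Step 2: We state the invariant.* From the leaves upwards, we compute a core decomposition of $(\mathcal P_\tau,\Pi_\tau)$ with the following further properties.

(I1) The variable basis contains a basis of $U_\tau$. We call its members *input vectors*.

(I2) The core is a $7p$-shift pencil, and $\mathsf C$ contains at most $2p+2$ input vectors.

(I3) For each input vector $u$ in $\mathsf L$ or $\mathsf Q$, either $\mathsf Au=0$, or $\mathsf Au$ is an equation basis vector in the same group. We call this vector the *partner* of $u$. Different input vectors have different partners.

No input vector lies in $\mathsf J$, since $\mathsf EU_\tau=0$.

We shall use thin elimination in the following form. Suppose that a basis is divided into ordered groups, and that $O(p)$ vectors are given by their coordinates. One finds a basis $y_1,\dots,y_r$ of their span and $r$ old basis vectors, the *pivots*, such that the matrix of pivot coordinates is invertible and $y_i$ has no component in a group later than that of its pivot.

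Replacing the pivots by the $y_i$ is an *exchange*. It preserves the span of every initial segment of groups. Its matrix and the inverse have the form $I+(\text{rank}\le r)$, and they are found in $O(p^{\omega-1}\nu_\tau)$ operations.

*Step 3: We glue the children.* At a leaf, put all unit vectors into $\mathsf C$. The core then has size $O(p)$, so it is an $O(p)$-shift pencil.

Now let $\tau$ have children $\tau_1,\tau_2$, and let $\Gamma$ be the set of rows in the separators of $\tau$ and its ancestors. Then

$$Z(\mathcal P_\tau)=\big(Z(\mathcal P_{\tau_1})\oplus Z(\mathcal P_{\tau_2})\big)/\Delta,\qquad \Delta=\{(z,-z):z\in\mathbb K^\Gamma\}.$$

The space $X(\mathcal P_\tau)$ is the direct sum of the two variable spaces and the coordinates of the separator columns of $\tau$.

By the choice of the spanning vectors, $\Delta\subseteq\Pi_{\tau_1}\oplus\Pi_{\tau_2}$. The image of $\Pi_{\tau_1}\oplus\Pi_{\tau_2}$ contains $\Pi_\tau$, and also the $\mathsf E$-parts and $\mathsf A$-parts of the separator columns.

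Take the groupwise union of the children's bases, and add the separator variables to $\mathsf C$. Apply thin elimination to $\Delta$ and delete the pivots. By (D2), they lie in $\mathsf L\cup\mathsf C$. The remaining equation vectors map to a basis of $Z(\mathcal P_\tau)$, and each initial segment of groups spans the image of the corresponding old segment.

This is a core decomposition of $(\mathcal P_\tau,\Pi_\tau)$:

- the first subpencil is a quotient of a pencil of type 1;
- the last two quotients are the direct sums of those of the children;
- the separator columns map into $\langle\mathsf L,\mathsf C\rangle$, which also contains $\Pi_\tau$;
- (D3) holds because the inclusions $\mathcal P_{\tau_i}\to\mathcal P_\tau$ are morphisms.

The core arises from the direct sum of the children's cores by dividing out at most $p$ equation vectors and appending at most $p$ columns. So it is an $O(p)$-shift pencil. Property (I1) holds, with $O(p)$ input vectors in $\mathsf C$. At most $p$ input vectors, all in $\mathsf L$, have lost their partners.

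*Step 4: We reduce the core.* Let $U_0$ be the span of the input vectors in $\mathsf C$. By Proposition 2.6(a), we may apply Theorem 3.3 to the core and the image of $\Pi_\tau$, with $k=O(p)$. This gives groups $\mathsf L',\mathsf C',\mathsf J',\mathsf Q'$.

Exchange a basis of $U_0$ into the new variable basis. No pivot lies in $\mathsf J'$, because $\mathsf EU_0=0$ and $\mathsf E$ is injective on the third quotient. So we still have a core decomposition.

By Theorem 3.3(ii), the kernel of $\mathsf E$ on the new core has dimension at most $2p+2$. Thus at most $2p+2$ pivots lie in $\mathsf C'$. After the exchange, the core is a $(4p+3)$-shift pencil. Proposition 2.6(b) now gives a core decomposition of $(\mathcal P_\tau,\Pi_\tau)$ with (I1) and (I2).

*Step 5: We restore (I3).* Only $O(p)$ input vectors can violate it.

First consider those in $\mathsf L$. Their images under $\mathsf A$ lie in $\langle\mathsf L\rangle$. Restrict these images to the coordinates that are not yet partners. By an invertible change among these input vectors, arrange that the nonzero restricted images are independent. Exchange the corresponding full images for equation vectors in $\mathsf L$ that are not partners.

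For each remaining input vector $u$ we have $\mathsf Au=\sum_i c_i\mathsf Au_i$, where the $u_i\in\mathsf L$ have partners. Replace $u$ by $u-\sum_i c_iu_i$, which lies in $\ker\mathsf A$.

Next consider the new input vectors in $\mathsf Q$. The map $\mathsf A$ is injective on the fourth quotient. Their images are therefore independent modulo $\langle\mathsf L,\mathsf C,\mathsf J\rangle$ and the existing partners. Exchange them for equation vectors in $\mathsf Q$ that are not partners.

These changes have rank $O(p)$. They preserve the chain in (D1), the core and the vectors in $\mathsf J$. The invariant is established.

*Step 6: We read off the QPFF.* At the root, the core is empty by Theorem 3.3(iii). Order the variable basis as follows:

1. the non-input vectors in $\mathsf L$, $\mathsf J$ and $\mathsf Q$;
2. the input vectors in $\mathsf L$ that have partners;
3. the input vectors in $\ker\mathsf A$;
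4. the input vectors in $\mathsf Q$.

By (I1), the basis matrix has the form $\widehat T=\left[\begin{smallmatrix}T&0\\F_P&V\end{smallmatrix}\right]$. Let $S$ be the inverse of the equation basis matrix, and undo the shift by $\lambda_0$. Then

$$S(s\mathsf E-\mathsf A)\widehat T=\big[sSET-S(AT+BF_P),\ -SBV\big].$$

Property (D1) gives the triangular structure and the three types. Deleting zero columns does not affect type 1. Property (I3) gives the claimed form of $SBV$. The matrices $T^{\pm1}$, $V^{\pm1}$ and $F_P$ are blocks of $\widehat T^{\pm1}$.

*Step 7: We count operations.* The basis matrices at $\tau$ and their inverses are obtained from those of the children by boundedly many further factors of size $O(\nu_\tau)$. Each factor is of one of three kinds:

- a map that permutes, inserts or deletes coordinates, or adds the two copies of the rows in $\Gamma$;
- a matrix $I+(\text{rank }O(p))$;
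- an $O(p)$-generated matrix acting on the core coordinates.

For example, to find the coordinates of an equation vector after gluing, assign its $\Gamma$-entries to the first child and apply the children's coordinate maps. Then subtract the element of $\Delta$ that cancels the pivot coordinates.

By Lemma A.1, each factor has a circuit of size $\tilde O(p\nu_\tau)$ and can be applied to $O(p)$ vectors in $\tilde O(p^{\omega-1}\nu_\tau)$ operations. By (4.1), the same bounds hold for the complete basis matrices at $\tau$ and their inverses. They also hold for the coefficients of $\mathcal P_\tau$, which are sums over the descendants $\sigma$ of blocks of size $O(p)\times\nu_\sigma$ and $\nu_\sigma\times O(p)$.

Steps 3–5 use boundedly many such products and thin eliminations, and one call of Theorem 3.3. Summing over all nodes gives $\tilde O(Nw^{\omega-1})$ operations and circuits of size $\tilde O(Nw)$.

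Each random step succeeds with high probability provided that the earlier ones did. A union bound completes the proof. A failed run is stopped if it exceeds the operation bound. ∎

### 4.2 Quasi PD-feedback form (QPDFF)

**Corollary 4.3 (Fast QPDFF).** Under the assumptions of Theorem 4.2, and with the same cost, circuit size and success probability, one finds $S^{\pm1},T^{\pm1},V^{\pm1},F_P,F_D$ such that $[S(ET+BF_D),S(AT+BF_P),SBV]$ is in QPDFF.

*Proof.* Start from Theorem 4.2. Let $V_+$ consist of the columns of $V$ that have partners. Then $SBV_+=R^\top$, where $R$ selects the partner rows. Put

$$F_D=-V_+RSET,$$

and replace $F_P$ by $F_P-V_+RS(AT+BF_P)$. This annihilates the partner rows of the state pencil and changes no other row. Move the partner rows and the columns $V_+$ to the end.

The remaining diagonal blocks are $sE_{11}-A_{11}$ modulo $\operatorname{im}B_{11}$, the pencil $sE_{22}-A_{22}$, and $sE_{33}-A_{33}$ modulo $\operatorname{im}B_{33}$. They have types 1, 2 and 3. Since $E,A,B$ have $O(Nw)$ nonzero entries, the feedback matrices have circuits of the stated size. ∎

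### 4.3 Special cases and bit complexity

**Remark 4.4.** For bounded treewidth, a tree decomposition can be found in linear time [5], so the total cost is $\tilde O(N)$. This covers systems whose pencil has bounded bandwidth, and trees of components of bounded size. It remains true if boundedly many dense rows and columns are added. The number of local inputs may be proportional to $N$.

Planar graphs have decompositions of width $O(\sqrt N)$, obtained from recursive separators [17]. This gives $O(N^{1.69})$ operations. Three-dimensional grids with a bounded stencil and boundedly many equations and unknowns per point have $w=O(N^{2/3})$, which gives $O(N^{1.92})$.

Over $\mathbb Q$, the constants in the circuits may be long. The block sizes can be found without computing them.

**Corollary 4.5 (Integer systems).** In the setting of Theorem 4.2, let the entries be integers of at most $b$ bits. The block sizes of the QPFF over $\mathbb R$ can be found with error probability at most $\varepsilon$ in $\tilde O(Nw^{\omega-1}+Nwb)$ bit operations, where $\tilde O$ also hides powers of $\log(b/\varepsilon)$.

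*Proof.* The block sizes are determined by the dimensions of $X(\mathcal R)$ and $X(\mathcal V)$ for the pencil $[sE-A,-B]$, of their images under $\mathsf E$, of $X(\mathcal V)\cap(\{0\}\times\mathbb K^m)$, and of $\ker B$.

The Wong sequences become stationary after at most $N$ steps. So each of these spaces is a linear image of the kernel of a block matrix assembled from $O(N)$ copies of $\pm\mathsf E$, $\pm\mathsf A$ and coordinate projections. Its dimension is a difference of two ranks of integer matrices of polynomial size.

By Hadamard's inequality, these ranks are preserved modulo all but $bN^{O(1)}$ primes. Choose a random prime whose bit length is a sufficiently large multiple of $\log(2Nb/\varepsilon)$, and apply Theorem 4.2 over the corresponding prime field. ∎

In particular, this computes the dimension of the reachable space and decides whether uncontrollable modes are present.

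## 5. Sparse bases and canonical forms

The first result shows that explicit sparse bases cannot replace the circuits in Theorem 4.2.

**Proposition 5.1 (Dense transformations).** For every even $n$ there is a real system with $n$ states, one input and treewidth at most three for which every state transformation $T$ to QPFF has more than $n^2/4$ nonzero entries.

*Proof.* Let $n=2d$ and $E=I$. Let $A$ represent multiplication by $z$ on $\mathbb R[z]/((z-1)^{2d})$ in the monomial basis, and let $B$ represent $(z-1)^d$. Deleting the last state column and the input column leaves a path. So the treewidth is at most three.

The reachable space consists of the multiples of $(z-1)^d$ of degree less than $2d$. It has dimension $d$, and by Lemma 2.2 it is spanned by the first $d$ columns of $T$.

If $\sum_ic_iz^{e_i}$, with distinct exponents $e_i$, belongs to this space, then $\sum_ic_ie_i^j=0$ for $0\le j<d$. By Vandermonde's determinant, every nonzero member has at least $d+1$ nonzero coefficients. ∎

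For $E=I$ and injective $B$, the multi-index $\boldsymbol\beta$ of the canonical P-feedback form [18], [3, Def. 3.4] lists the controllability indices. These are the right minimal indices of $[sI-A,-B]$.

**Proposition 5.2 (The canonical indices encode dense rank).** From $M\in\mathbb K^{d\times d}$ one can write down, in $O(d^2)$ steps, a system with $E=I$ and $N=2d^2+3d$, together with a tree decomposition of width at most two, such that

$$\#\{i:\beta_i=d\}=d-\operatorname{rk}M .$$

Hence an algorithm that finds $\boldsymbol\beta$ for such systems in $O(N^\gamma)$ operations, $\gamma\ge1$, finds the rank of every $d\times d$ matrix in $O(d^{2\gamma})$ operations.

*Proof.* For $1\le i\le d$ and $1\le j<d$, take the equations

$$\dot x_{i,j}=x_{i,j+1},\qquad \dot x_{i,d}=u_i,\qquad \dot y_j=y_{j+1},$$

together with

$$\dot y_d=\sum_{i,j=1}^dM_{ji}x_{i,j}.$$

Deleting the last equation from the sparsity graph leaves disjoint paths. This gives the tree decomposition.

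Polynomial kernel vectors of $[sI-A,-B]$ correspond to polynomials $f_1,\dots,f_d,g$ with

$$x_{i,j}=s^{j-1}f_i,\qquad u_i=s^df_i,\qquad y_j=s^{j-1}g,\qquad s^dg=\sum_{j=1}^ds^{j-1}(Mf)_j .$$

A nonzero kernel vector has $f\ne0$, and hence degree at least $d$. If its degree is $d$, then $f$ is constant, and the last identity forces $g=0$ and $Mf=0$. Conversely, every nonzero constant $f\in\ker M$ gives a kernel vector of degree $d$. So exactly $\dim\ker M$ minimal indices equal $d$. ∎

**Remark 5.3.** For $E=I$, the dimensions of the augmented Wong spaces $\operatorname{im}[B,AB,\dots,A^{j-1}B]$ determine $\boldsymbol\beta$. Proposition 5.2 therefore applies to every method that finds all these dimensions, including step-by-step evaluation of the Wong sequences and staircase algorithms. The algorithm of Theorem 4.2 computes only the limits.

## 6. Conclusion

For systems of bounded treewidth, both quasi feedback forms can be computed in a nearly linear number of field operations by a Monte Carlo algorithm. The canonical P-feedback form cannot, unless the rank of dense matrices can be found in nearly quadratic time. This gives a precise sense in which the quasi form is the cheaper object.

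The results concern exact arithmetic and the triangular, not the decoupled, forms. We make no claim about floating-point stability.

## Appendix A. Toeplitz-like matrices

The following facts are known. The basic calculus is in [20], the treatment of singular matrices in [14], and the bounds involving $\omega$ in [7, 6].

**Lemma A.1.** Consider $\alpha$-generated matrices with at most $\nu$ rows and columns, where $1\le\alpha=O(\nu)$.

(a) Multiplication by such a matrix has a linear circuit of size $\tilde O(\alpha\nu)$, which can be constructed at that cost.

(b) Each of the following can be computed in $\tilde O(\alpha^{\omega-1}\nu)$ operations:

- the product with $\alpha$ vectors, from either side;
- generators of length $O(\alpha)$ for the sum, product or concatenation of two such matrices;
- generators of length $O(\alpha)$ for the transpose, for a contiguous submatrix, and for the matrix with both rows and columns reversed;
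- a generator of minimal length.

(c) At the same cost and with high probability, one finds the rank, an $O(\alpha)$-generated matrix whose columns span the kernel, and an $O(\alpha)$-generated inverse if the matrix is invertible.

For (c), the cited algorithms multiply on both sides by random triangular Toeplitz matrices and invert the largest nonsingular leading block $Y_{11}$ of the product. The kernel of the product is spanned by $\left[\begin{smallmatrix}-Y_{11}^{-1}Y_{12}\\ I\end{smallmatrix}\right]$.

We also use the following form of the Toeplitz preconditioning of [15].

**Lemma A.2 (Completion of a basis).** Let $Y_0$ have independent columns, and let $r=\operatorname{rk}[Y_0,Y]-\operatorname{rk}Y_0$. If $R$ is a random Toeplitz matrix with $r$ columns, then $[Y_0,YR]$ is a basis of $\operatorname{im}[Y_0,Y]$ with high probability.

*Proof.* Let $\overline Y$ be a matrix with $r$ independent rows that represents $Y$ modulo $\operatorname{im}Y_0$. Write $R=(\rho_{i-j})$, and order monomials lexicographically, giving priority to larger indices. The leading monomial of a maximal minor of $R$ is the product along its antidiagonal, and this product determines the chosen rows. So the maximal minors are linearly independent polynomials.

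By the Cauchy–Binet formula, $\det(\overline YR)$ is a nonzero polynomial of degree $r$. The Schwartz–Zippel lemma gives the claim. ∎

## References

[1] N. Alon and R. Yuster. Matrix sparsification and nested dissection over arbitrary fields. *J. ACM* 60 (2013).

[2] T. Beelen and P. Van Dooren. An improved algorithm for the computation of Kronecker's canonical form of a singular pencil. *Linear Algebra Appl.* 105 (1988).

[3] T. Berger, A. Ilchmann and S. Trenn. Quasi feedback forms for differential-algebraic systems. arXiv preprint (2021).

[4] T. Berger and S. Trenn. The quasi-Kronecker form for matrix pencils. *SIAM J. Matrix Anal. Appl.* 33 (2012).

[5] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25 (1996).

[6] A. Bostan, C.-P. Jeannerod, C. Mouilleron and É. Schost. On matrices with displacement structure: generalized operators and faster algorithms. *SIAM J. Matrix Anal. Appl.* 38 (2017).

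[7] A. Bostan, C.-P. Jeannerod and É. Schost. Solving structured linear systems with large displacement rank. *Theoret. Comput. Sci.* 407 (2008).

[8] M. Cygan et al. *Parameterized Algorithms.* Springer, 2015.

[9] C. De Sa, A. Gu, R. Puttagunta, C. Ré and A. Rudra. A two-pronged progress in structured dense matrix vector multiplication. *Proc. SODA* (2018).

[10] F. V. Fomin, D. Lokshtanov, M. Pilipczuk, S. Saurabh and M. Wrochna. Fully polynomial-time parameterized computations for graphs and matrices of low treewidth. *ACM Trans. Algorithms* 14 (2018).

[11] M. Fürer. Efficient computation of the characteristic polynomial of a tree and related tasks. *Algorithmica* 68 (2014).

[12] M. Heymann. Comments on "On pole assignment in multi-input controllable linear systems". *IEEE Trans. Automat. Control* 13 (1968).

[13] S. Iwata and R. Shimizu. Combinatorial analysis of generic matrix pencils. *Proc. IPCO*, Lecture Notes in Comput. Sci. 3509 (2005).

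[14] E. Kaltofen. Asymptotically fast solution of Toeplitz-like singular linear systems. *Proc. ISSAC* (1994).

[15] E. Kaltofen and B. D. Saunders. On Wiedemann's method of solving sparse linear systems. *Proc. AAECC-9* (1991).

[16] W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoret. Comput. Sci.* 36 (1985).

[17] R. J. Lipton, D. J. Rose and R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.* 16 (1979).

[18] J. J. Loiseau, K. Özçaldiran, M. Malabre and N. Karcanias. Feedback canonical forms of singular systems. *Kybernetika* 27 (1991).

[19] V. Neiger, C. Pernet and G. Villard. Computing Krylov iterates in the time of matrix multiplication. *Proc. ISSAC* (2024).

[20] V. Y. Pan. *Structured Matrices and Polynomials.* Birkhäuser, 2001.

[21] P. Van Dooren. The computation of Kronecker's canonical form of a singular pencil. *Linear Algebra Appl.* 27 (1979).
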